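# Power Means and the Price of Convergence in Recommendation Ecosystems

Claude

*Autonomous unpublished manuscript*

## Abstract

Content providers move between topics in search of revenue, which is exposure multiplied by a conversion rate. When quality and conversion are not aligned, recommending the best content can keep them moving forever. We ask which recommendation rules prevent this, and whether it helps to know the conversion rates. We consider rules that see only the qualities and conversions present on a topic. We show that such a rule makes all better-response dynamics converge if and only if it satisfies a power-mean inequality for a single exponent $\beta\in[-\infty,\infty]$. We then determine every consumer welfare guarantee that is compatible with convergence. The optimal additive loss is exactly $1/e$, and every achievable guarantee is achieved by an efficient rule that ignores the conversions.

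## 1 Introduction

A recommendation system (RS) divides the attention of readers among authors, and the authors respond by changing what they write about. Their response depends on how much a reader is worth to them. This worth can be unrelated to quality, since a mediocre blog with a generous sponsor may earn more per reader than an excellent one.

Ben-Porat, Rosenberg and Tennenholtz [4] model this with a quality matrix and a separate *conversion matrix*. They study the RS that recommends the best content on each topic. They prove that the authors' dynamics converge if better authors always have weakly better conversions (their Assumption 1), and they give a cycle when this fails. They leave open whether randomization can restore convergence with reasonable welfare.

In this paper we ask two broader questions. *Which recommendation rules make the dynamics converge? And can an RS that knows the conversions serve its readers better than one that does not?* One might expect it can, because the conversions cause the cycles and an informed RS could try to offset them.

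**Our contribution** Our main result, Theorem 1, characterizes the convergent rules. Watch one topic while authors come and go, until it returns to its initial state. Record the payoffs at which authors entered and those at which they left. A rule converges in all games if and only if, for one fixed $\beta$, the $\beta$-power mean of the entry payoffs never exceeds that of the exit payoffs. We assume no monotonicity or continuity. The convergence theorem of [4] is the case $\beta=\infty$, the Shapley mediator of [5] has $\beta=1$, and every exponent is needed for some rule.

We then use the characterization to answer the second question. Suppose readers are promised expected quality $W(q)$ whenever the best available quality is $q$. Theorems 2 and 3 show that a convergent rule can keep this promise if and only if

$$\int_0^1 \frac{dW(q)}{q}\le 1 .$$

The impossibility covers rules that see the conversions, while the matching rule ignores them. Conversion data therefore has no worst-case value. The matching rule also answers the open question of [4], and it reaches approximate equilibria in polynomially many steps.

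**Related work** The closest works are [4] and its predecessor [3], which treat only the top-quality rule. That rule induces player-specific singleton congestion games with priorities, so pure equilibria exist even without Assumption 1 [1]. The difficulty is convergence. Ben-Porat and Tennenholtz [5] propose the Shapley mediator for providers who maximize exposure, and show that fairness and stability force an RS to sometimes recommend nothing. Their mediator can cycle under general conversions (Proposition 2). Later works find particular ranking functions that induce potential games in continuous models [9, 12]. Quality-ignoring uniform recommendation converges for all conversions, by the potential for player-specific constants [13].

Gopalakrishnan, Marden and Wierman [11] prove that only generalized weighted Shapley values guarantee equilibria in cost-sharing games. Their players choose sets of resources. Ours choose a single topic, which admits many more rules, and we know of no earlier characterization for this case.

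We borrow several tools. Our optimal rule is an instance of *balanced fairness* from queueing theory [7, 8], or equivalently of the proportional value [16]. Lemma 2 is a one-variable positivity principle of the kind proved in [10]. A one-parameter family of means plays a similar role for sums of random variables in [15]. The constant $1/e$ and sums like the one in Theorem 3 are familiar from robust pricing and online booking [2, 6].

## 2 Model

We use the model of [4] without Assumption 1. There are $P$ authors and finitely many topics, and topic $k$ has demand $\mathcal D(k)$. On topic $k$, author $j$ has quality $\mathcal Q_{j,k}$ and conversion $\mathcal C_{j,k}$. We call this pair her *type* on $k$. Types belong to a set $\Theta\subseteq[0,1]^2$, which is the whole square unless stated otherwise. In a profile $\boldsymbol a$, each author $j$ selects one topic $a_j$.

**Recommendation Rules** A *state* is a finite multiset of types, and $S_k(\boldsymbol a)$ is the state of topic $k$. A *rule* $r$ gives each member $j$ of a state $S$ a *share* $r_j(S)\ge 0$, her probability of being recommended. Shares sum to at most one, and equal types get equal shares. A rule is thus local to the topic, anonymous, and independent of the demand. It is *blind* if the shares depend only on the qualities. The rule $\mathcal R^{\text{top}}$ of [4] divides all readers equally among the authors of highest quality.

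The *payoff* of a member of type $(q_j,c_j)$ is $\pi_j(S)=c_jr_j(S)$. Her utility is

$$\mathcal U_j(\boldsymbol a)=\mathcal D(a_j)\,\pi_j\big(S_{a_j}(\boldsymbol a)\big).$$

**Solution Concepts** In a better-response dynamic (BRD), one author at a time switches topic and strictly increases her utility. A rule is *convergent* if every BRD is finite in every game with types in $\Theta$. Every maximal BRD then ends in a pure Nash equilibrium.

Let $b(S)$ be the highest quality in $S$, and let $V(S)=\sum_{j\in S}q_jr_j(S)$. Both are zero for the empty state. The social welfare is $\sum_k\mathcal D(k)V(S_k(\boldsymbol a))$. For a non-decreasing $W$ with $W(0)=0$, a rule *guarantees* $W$ if $V(S)\ge W(b(S))$ for every state $S$. Requiring this only at equilibria would change nothing, since every state is the equilibrium of a one-topic game. The *additive loss* of a rule is $\sup_S\,(b(S)-V(S))$.

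**Example** Take three authors and three topics of equal demand, with indices modulo 3. Author $i$ is *weak* on topic $i$, with type $(2/5,1)$, and *strong* on topic $i+1$, with type $(1,1/2)$. Her remaining type is $(0,0)$. Suppose the RS always loses less than $1/5$ on every topic.

A lone weak author then has payoff above $1/2$, while a lone strong author has at most $1/2$. If a weak and a strong author meet, their shares $x,y$ satisfy $\frac25x+y>\frac45$ and $x+y\le1$. Hence $x<1/3$ and $y>2/3$, so the weak author's payoff is below $1/3$ and the strong author's is above $1/3$. Therefore

$$(1,2,1)\to(2,2,1)\to(2,2,3)\to(2,3,3)\to(1,3,3)\to(1,3,1)\to(1,2,1)$$

is an improvement cycle, of the same shape as Milchtaich's [14]. This argument applies to any recommendation function, even one tailored to the whole game.

## 3 Convergent Rules

### 3.1 Characterization

For positive numbers $x_1,\dots,x_n$, the *power mean* is $M_\beta=(\frac1n\sum_i x_i^\beta)^{1/\beta}$. Its limits $M_{-\infty}$, $M_0$ and $M_\infty$ are the minimum, the geometric mean and the maximum. We extend it to zero arguments by continuity.

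**Definition 1** (Tour). *A tour is a sequence of states $S_0,\dots,S_L=S_0$, with $L\ge2$, in which each step adds one author (an entry) or removes one (an exit). The payoff of an entry is the newcomer's payoff just after it, and must be positive. The payoff of an exit is the leaver's payoff just before it.*

**Definition 2.** *A rule is $\beta$-conservative if every tour satisfies*

$$M_\beta(\text{entry payoffs})\le M_\beta(\text{exit payoffs}).$$

**Theorem 1.** *For every type set $\Theta$, a rule is convergent if and only if it is $\beta$-conservative for some $\beta\in[-\infty,\infty]$.*

**Proof sketch of Theorem 1.** An improvement cycle splits into tours, one per topic, and each move pairs an exit with a strictly better entry. This gives sufficiency.

For necessity, suppose that every exponent is violated by some tour. By compactness, finitely many tours suffice. We encode each as a polynomial, so that scaling its demand multiplies it by a monomial. A positivity argument then yields scaled copies of the tours in which every exit can be matched to a better entry. Finally, we assemble these copies into a finite game with an infinite BRD. The full proof is in Section A. □

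### 3.2 Interpreting the Exponent

Let $f_\beta(x)=x^\beta/\beta$ for finite $\beta\neq0$, and let $f_0(x)=\ln x$.

**Proposition 1.**

1. *If conversion is a non-decreasing function of quality on $\Theta$, then $\mathcal R^{\text{top}}$ is $\infty$-conservative.*
2. *Suppose all payoffs are positive and $\beta$ is finite. A rule is $\beta$-conservative if and only if some function $\Phi$ on states satisfies $f_\beta(\pi_j(S))=\Phi(S)-\Phi(S-j)$ for all $S$ and $j\in S$.*
3. *For every $\beta\in[-\infty,\infty]$, some rule on two types is conservative for $\beta$ and for no other exponent.*

The sufficiency proof treats each topic separately, so the first item recovers Theorem 1 of [4]. By the second, a convergent rule with positive payoffs either has an infinite exponent or induces exact potential games once utilities are transformed by $f_\beta$.

For example, the Shapley mediator draws $y$ uniformly from $[0,1]$ and recommends a uniformly random author of quality at least $y$, if there is one. With unit conversions, its payoffs are the marginal contributions to $\int_0^1H(|\{j:q_j\ge y\}|)\,dy$, where $H(n)$ is the $n$-th harmonic number. It is therefore $1$-conservative.

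Blind rules are much more constrained. Write $r(p\mid S)$ for the share of an author of quality $p$ who joins $S$.

**Proposition 2.** *Every blind convergent rule satisfies*

$$r(p\mid S)\,r(q\mid S+p)=r(q\mid S)\,r(p\mid S+q).\tag{1}$$

*In particular, the Shapley mediator is not convergent under general conversions, and the only blind convergent rule that always recommends someone is the uniform rule.*

Equation (1) is the balance property of queueing networks [7], which suggests where to look for a good rule.

## 4 The Price of Convergence

For a guarantee $W$, let $g_W(0)=0$ and

$$g_W(x)=\sup\left\{\sum_{l=1}^m\frac{W(q_l)-W(q_{l-1})}{q_l}\;:\;0=q_0<q_1<\dots<q_m\le x\right\}.$$

This is the precise meaning of $\int_0^x dW(q)/q$.

### 4.1 The Balanced Rule

Suppose $g_W(1)\le1$, and write $g=g_W$. The *balanced rule* discards all authors with $g(q_j)=0$. On the remaining state $S$, it sets

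$$\Psi(\emptyset)=1,\qquad \Psi(S)=\frac{1}{g(b(S))}\sum_{j\in S}\Psi(S-j),\qquad r_j(S)=\frac{\Psi(S-j)}{\Psi(S)}.\tag{2}$$

The shares sum to $g(b(S))\le1$, and the rule is blind.

**Theorem 2.** *If $g_W(1)\le1$, then the balanced rule is convergent and guarantees $W$. The shares of $n$ authors can be computed from their values of $g$ in $O(n^3)$ arithmetic operations. Moreover, a BRD in which each move raises the mover's utility by a factor of at least $1+\epsilon$ has at most*

$$P+\frac{2P\ln(P/\mu^2)}{\ln(1+\epsilon)}$$

*steps, where $\mu$ is the smallest positive number among all $\mathcal D(k)\mathcal C_{j,k}$ and $g(\mathcal Q_{j,k})$.*

No such bound holds for $\mathcal R^{\text{top}}$. On the exponentially long path of [4] with $T$ topics, every move gains a factor of at least $1+1/(PT)$.

### 4.2 Knowing the Conversions Does Not Help

**Theorem 3.** *Let $0<q_1<\dots<q_m\le1$ and $0=W_0\le W_1\le\dots\le W_m$. Suppose a rule on $\Theta=\{q_1,\dots,q_m\}\times(0,1]$ is convergent, and $V(S)\ge W_l$ whenever $b(S)=q_l$. Then*

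$$\sum_{l=1}^m\frac{W_l-W_{l-1}}{q_l}\le1 .$$

**Proof sketch of Theorem 3.** Suppose the sum exceeds one, and take $\beta$ from Theorem 1. If $\beta\le0$, we let a large crowd enter a topic in a favorable order and leave in an unfavorable one. This tour violates Definition 2.

If $\beta>0$, we introduce authors with increasing qualities and rapidly decreasing conversions. Later arrivals can hardly change the shares of earlier ones, so the rule runs out of readers to allocate. The full proof is in Section D. □

**Corollary 1.** *Some convergent rule guarantees $W$ if and only if $g_W(1)\le1$, and in that case a blind one does. In particular:*

1. *The smallest additive loss of a convergent rule is $1/e$. It is attained by (2) with $g(q)=\max\{0,1+\ln q\}$.*
2. *If qualities range over $[1/\rho,1]$, the largest fraction of the best quality that a convergent rule can guarantee is $1/(1+\ln\rho)$.*
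3. *Every convergent rule that always recommends someone has additive loss $1$.*

## 5 Discussion

Under Assumption 1 of [4], convergence costs the readers nothing. Without it, the RS must sometimes withhold content, and measuring the conversions does not reduce the worst-case loss.

Our exact results concern rules as defined in Section 2. For recommendation functions that may also use identities, demands or the state of other topics, we show only that the optimal per-topic loss lies between $1/5$ (by the example) and $1/e$. Closing this gap remains open. In addition, Theorem 3 uses conversions of very different magnitudes. Theorem 1 applies equally when their ratio is bounded, and it may help determine the value of conversion data in that case.

## Broader Impact

This work analyzes a stylized worst case. The balanced rule gives no exposure to authors below a quality threshold, so any use of it would need to account for errors and biases in quality estimates.

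## A Proof of Theorem 1

### A.1 Useful Claims

When a tour is given a positive demand, the *utility* of a step is its payoff multiplied by that demand. Normalizing the demands to sum to one affects no comparison.

**Lemma 1.** *Consider a nonempty finite list of tours, each with a positive demand. Suppose the exits of the list can be matched bijectively to its entries so that every entry has strictly greater utility than its exit. Then some game with types in $\Theta$ has an infinite BRD.*

**Proof of Lemma 1.** Call a matched pair a *transfer*, and let $E$ be the set of transfers. Repeat each tour periodically. For a type $\theta$ and $h\ge1$, say that the *seat* $(\theta,h)$ is occupied when the state has at least $h$ authors of type $\theta$.

Every step fills or vacates one seat, and these two events alternate at each seat. For $e\in E$, let $\sigma(e)$ be the transfer whose exit next vacates the seat filled by the entry of $e$. Then $\sigma$ is a permutation of $E$.

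*Topics.* Create a topic $(\gamma,s,x)$ for each tour $\gamma$ in the list, each $s$ modulo its length, and each $x\in\mathbb Z_2^E$. We call $x$ the *layer*. The topic has the demand of $\gamma$ and starts in state number $s$ of $\gamma$, with a separate author in each occupied seat.

*Moves.* In each round, every topic advances one step along its tour. Thus, in each round and layer, each step of each tour is due at exactly one topic. For every $e\in E$ and every layer $x$, take the author whose seat is vacated by the exit of $e$ in layer $x$. Move her to the seat filled by the entry of $e$ in layer $x+\mathbf 1_e$.

Every topic takes part in exactly one move per round, so the moves of a round can be made one at a time in any order. Each is a strict improvement, provided that every author always has the type of her seat.

*Types.* It remains to check that no author needs two different types on one topic. This is clear for an author who never moves. Any other author uses the transfers $e,\sigma(e),\sigma^2(e),\dots$ for some $e$. Let $\ell$ be the length of this orbit. If she starts in layer $x$, then after $t$ moves she is in layer

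$$x+\sum_{i<t}\mathbf 1_{\sigma^i(e)}.$$

The first $\ell$ moves flip $\ell$ distinct coordinates, and the next $\ell$ flip them back in the same order. Her layer therefore determines $t$ modulo $2\ell$. It then determines the type of her seat, which is the type leaving in the exit of $\sigma^t(e)$.

Give her that type on all topics of that layer, and choose all unspecified types arbitrarily from $\Theta$. In the resulting finite game, the rounds continue forever. □

We use the following form of Pólya's theorem [17]. If a real polynomial $p$ is positive on $[0,1]$, then for all sufficiently large $N$, the expression $(1+z)^Np\big(\frac z{1+z}\big)$ is a polynomial with positive coefficients.

**Lemma 2.** *Let $F_1,\dots,F_n$ be nonzero Laurent polynomials with integer coefficients. Suppose that:*

- *for every $z>0$, some $F_i(z)$ is positive;*
- *some $F_i$ has a positive highest coefficient;*
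- *some $F_i$ has a positive lowest coefficient.*

*Then there are nonzero Laurent polynomials $G_i$ with nonnegative integer coefficients such that $\sum_iG_iF_i$ has nonnegative coefficients.*

**Proof of Lemma 2.** After multiplying by monomials, we may assume that $F_i$ is a polynomial of degree $d_i$ with a nonzero constant term. Let

$$h_i(u)=(1-u)^{d_i}F_i\Big(\frac u{1-u}\Big).$$

This is a polynomial, and $h_i(0)$ and $h_i(1)$ are the lowest and highest coefficients of $F_i$. Hence $\max_ih_i>0$ throughout $[0,1]$.

For small $\epsilon>0$, the positive continuous functions $\psi_i=\max\{h_i,0\}+\epsilon$ satisfy $\sum_i\psi_ih_i>0$ on $[0,1]$. By Weierstrass approximation, there are rational polynomials $p_i$ such that every $p_i$ and $p=\sum_ip_ih_i$ are positive on $[0,1]$.

Put $G_i(z)=(1+z)^{N-d_i}p_i\big(\frac z{1+z}\big)$. Then $\sum_iG_iF_i=(1+z)^Np\big(\frac z{1+z}\big)$. For large $N$, all these polynomials have positive coefficients. Clearing denominators completes the proof. □

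### A.2 Proof of Theorem 1

*Sufficiency.* Suppose a $\beta$-conservative rule admits an infinite BRD, and hence an improvement cycle. An improving author obtains positive utility. Every topic involved in the cycle therefore has positive demand, and the moves into and out of it form a tour.

Power means are homogeneous, so the inequality of Definition 2 holds for the utilities on each topic. The mean of a concatenation of lists is a non-decreasing function of their means, given their lengths. Since each topic has equally many entries and exits, we obtain

$$M_\beta(\text{all entry utilities})\le M_\beta(\text{all exit utilities}).$$

However, each move has a strictly greater entry utility than exit utility. A power mean strictly increases when all its arguments do, which is a contradiction.

*Necessity.* Suppose that for every $\beta$, some tour violates Definition 2. Replace the zero exit payoffs of that tour by positive numbers small enough to preserve the violation. For positive arguments, $M_\beta$ is continuous in $\beta\in[-\infty,\infty]$, so the violation persists in a neighborhood of $\beta$.

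By compactness, there are finitely many tours and a number $\kappa>1$ such that, for every $\beta$, one of them satisfies

$$M_\beta(\text{entries})>\kappa^2M_\beta(\text{exits}).$$

Round each entry payoff to the largest integer power $\kappa^a$ strictly below it. Round each exit payoff up to the nearest integer power $\kappa^{a'}$. Each value changes by a factor of at most $\kappa$, so every $\beta$ is still strictly violated by one of the rounded tours. Associate with tour $i$ the Laurent polynomial

$$F_i(z)=\frac{\sum_{\text{entries}}z^a-\sum_{\text{exits}}z^{a'}}{z-1}=\sum_{t\in\mathbb Z}\big(\#\{a>t\}-\#\{a'>t\}\big)z^t .$$

For finite $\beta$, a violation means exactly that $F_i(\kappa^\beta)>0$. This includes $\beta=0$, since $F_i(1)=\sum a-\sum a'$. A violation at $\infty$ makes the highest coefficient positive, and a violation at $-\infty$ makes the lowest coefficient positive. After discarding any zero polynomials, we obtain $G_1,\dots,G_n$ from Lemma 2.

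For each term $wz^s$ of $G_i$, take $w$ copies of tour $i$ with demand $\kappa^s$. In this list, the coefficient of $z^t$ in $\sum_iG_iF_i$ is the number of rounded entry utilities above $\kappa^t$ minus the number of rounded exit utilities above $\kappa^t$. This difference is nonnegative for all $t$, and there are equally many entries and exits.

Matching them in sorted order therefore gives each exit an entry with at least the same rounded utility. True entry utilities strictly exceed the rounded ones, and true exit utilities do not exceed the rounded ones. By Lemma 1, the rule is not convergent. □

## B Proofs from Subsection 3.2

**Proof of Proposition 1.** *Item 1.* Write $c(q)$ for the conversion at quality $q$. Fix a tour, and let $q^*$ be the highest quality that enters. The number of authors of higher quality is constant along the tour. It is zero, because entries have positive payoff.

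Consider an entry of quality $q$ that raises the number of top authors to $h$, so that its payoff is $c(q)/h$. If $q=q^*$, then at some step the number of authors of quality $q^*$ falls from $h$ to $h-1$. That exit has the same payoff. If $q<q^*$, then no author of quality $q^*$ is present at this entry, so at some step their number falls from one to zero. That exit has payoff $c(q^*)\ge c(q)$. Thus the largest exit payoff is at least the largest entry payoff.

*Item 2.* Definition 2 says that $\sum f_\beta(\text{entries})\le\sum f_\beta(\text{exits})$. When all payoffs are positive, the reverse of a tour is a tour, so equality holds. The sum of $f_\beta$ over the entries that build $S$ from the empty state is then independent of their order, and we take it as $\Phi(S)$. The converse follows by telescoping.

*Item 3.* Take two types $X,Y$ with unit conversion, and let $v=M_\beta(\frac14,\frac12)$. A lone $X$ gets share $\frac12$ and a lone $Y$ gets $v$. In the state $\{X,Y\}$, they get $v$ and $\frac14$ respectively. In all other states nothing is recommended.

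Tours are then closed walks on the four-cycle $\emptyset,\{X\},\{X,Y\},\{Y\}$. One turn has entries $(\frac12,\frac14)$ and exits $(v,v)$, or the reverse. The payoff lists of any tour consist of some number of turns in one direction, together with values common to both lists. Hence the rule is $\beta$-conservative. If it is also $\beta'$-conservative, the two directions give $M_{\beta'}(\frac14,\frac12)=v$. This mean is strictly increasing in its exponent, so $\beta'=\beta$. □

**Proof of Proposition 2.** Suppose, by symmetry, that the left side of (1) is larger. We can then choose conversions $c_p,c_q\in(0,1]$ such that

$$c_p\,r(p\mid S)>c_q\,r(q\mid S),\qquad c_q\,r(q\mid S+p)>c_p\,r(p\mid S+q).$$

Starting from $S$, let $p$ enter, $q$ enter, $p$ exit and $q$ exit. This tour satisfies the hypothesis of Lemma 1, so the rule is not convergent.

For the Shapley mediator, with $S=\emptyset$ and $0<p<q$, the two sides of (1) are $p(q-p/2)$ and $qp/2$, which differ. Finally, suppose a blind convergent rule always recommends someone. It is uniform on states of size one. If it is uniform on states of size $n$, then (1) shows that any two members of a state of size $n+1$ have equal shares. □

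## C Proof of Theorem 2

In this section, states contain only authors with $g(q_j)>0$. The next lemma is a special case of a known property of balanced fairness [7, Corollary 1]. We include a direct proof.

**Lemma 3.** *In every state, the authors of quality at most $t$ have total share at most $g(t)$.*

**Proof of Lemma 3.** Let $\Lambda(S)=\sum_{j\in S:\,q_j\le t}\Psi(S-j)$. We prove $\Lambda(S)\le g(t)\Psi(S)$ by induction on $|S|$. If $b(S)\le t$, this follows from (2). Otherwise, removing an author of quality at most $t$ leaves $b(S)$ unchanged, and so

$$g(b(S))\Lambda(S)=\sum_{j:\,q_j\le t}\ \sum_{i\ne j}\Psi(S-j-i)=\sum_{i\in S}\Lambda(S-i)\le g(t)\sum_{i\in S}\Psi(S-i)=g(t)\,g(b(S))\Psi(S).$$

Dividing by $g(b(S))$ completes the induction. □

**Proof of Theorem 2.** *Welfare.* Appending a point to a partition in the definition of $g_W$ shows that

$$x\big(g(x)-g(x')\big)\ge W(x)-W(x')\qquad\text{for }0\le x'<x.\tag{3}$$

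In particular, $g(x)=0$ implies $W(x)=0$, so the guarantee holds when all authors are discarded.

Otherwise, let $x_1<\dots<x_s$ be the remaining qualities, and put $x_0=0$. Let $R_l$ be the total share of qualities at most $x_l$. Lemma 3 gives $R_l\le g(x_l)$, and $R_s=g(x_s)$. Summation by parts and (3) yield

$$V(S)=x_sR_s-\sum_{l=1}^{s-1}(x_{l+1}-x_l)R_l\ \ge\ \sum_{l=1}^sx_l\big(g(x_l)-g(x_{l-1})\big)\ \ge\ W(x_s).$$

*Computation.* Let the *weight* of a sequence of distinct authors be the product of $1/g(b(\cdot))$ over its nonempty prefixes. Unrolling (2) shows that $\Psi(S)$ is the total weight of all orderings of $S$.

Index the $n$ authors by non-decreasing quality. Let $Z(t,i)$ be the total weight of sequences of length $t$ whose largest index is $i$. Then

$$Z(t,i)=\frac{(i-t+1)Z(t-1,i)+\sum_{i'<i}Z(t-1,i')}{g(q_i)},$$

where $Z(0,0)=1$ and all other values with $t=0$ or $i=0$ vanish. Using prefix sums, we obtain $\Psi(S)=Z(n,n)$ in $O(n^2)$ operations, and all shares in $O(n^3)$.

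*Convergence.* Deleting $j$ from an ordering removes one factor of its weight, which is at most $1/g(q_j)$, and decreases no other factor. Each ordering of $S-j$ arises from $|S|$ orderings of $S$. Hence $r_j(S)\ge g(q_j)/|S|\ge\mu/P$.

Call an author *live* if her utility is positive. This depends only on her own topic, so a BRD contains at most $P$ moves by authors who are not live. Define

$$\Phi(\boldsymbol a)=\frac{\prod_{j\text{ live}}\mathcal D(a_j)\,\mathcal C_{j,a_j}}{\prod_k\Psi(S_k(\boldsymbol a))}.$$

By (2), a move by a live author multiplies $\Phi$ by the ratio of her new utility to her old one. There are finitely many profiles, so every BRD is finite.

Since $1/\Psi(S)$ is a product of $|S|$ shares, we have $(\mu^2/P)^P\le\Phi\le1$. A move by an author who is not live multiplies $\Phi$ by at least her new utility, which is at least $\mu^2/P$. If there are $K$ moves by live authors, each gaining a factor of at least $1+\epsilon$, then $(1+\epsilon)^K(\mu^2/P)^{2P}\le1$. This gives the stated bound. □

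## D Proofs from Subsection 4.2

### D.1 Proof of Theorem 3

Let $\lambda_l=(W_l-W_{l-1})/q_l$, and assume for contradiction that $A=\sum_l\lambda_l>1$. Deleting an index with $\lambda_l=0$ changes no other term, so we may assume that every $\lambda_l$ is positive. By Theorem 1, the rule is $\beta$-conservative for some $\beta$. The next two lemmas exclude every value.

**Lemma 4.** *The rule is not $\beta$-conservative for any $\beta\in[-\infty,0]$.*

**Proof of Lemma 4.** Consider the numbers $\lambda_l/n$ for $l\le m$ and $n\ge1$, counted with multiplicity. At least $A/t-m$ of them are at least $t$, so the $n$-th largest is at least $A/(n+m)$. Take the $N$ largest, and let $N_l$ be the number of them with index $l$. Let $S^*$ consist of $N_l$ authors of type $(q_l,1)$ for each $l$.

Consider a nonempty $S\subseteq S^*$ with $n_l$ authors of quality $q_l$. For some $l$, it has an author of quality $q_l$ with share at least $\lambda_l/n_l$. Otherwise, writing $b(S)=q_h$, we would have $V(S)<\sum_{l\le h}q_l\lambda_l=W_h$.

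Remove such authors from $S^*$ one at a time, and reverse the sequence. This builds $S^*$ from the empty state by entries whose payoffs are at least the $N$ chosen numbers. Complete the tour by repeatedly removing an author of smallest share. These exits have payoffs at most $1/N,\dots,1/2,1$.

A $\beta$-conservative rule would therefore satisfy

$$A\cdot M_\beta\Big(\tfrac1{1+m},\dots,\tfrac1{N+m}\Big)\le M_\beta\Big(1,\tfrac12,\dots,\tfrac1N\Big).$$

The ratio of the left mean to the right mean is

$$\binom{N+m}{m}^{-1/N},\qquad \left(\frac{\sum_{n\le N}(n+m)^{|\beta|}}{\sum_{n\le N}n^{|\beta|}}\right)^{1/\beta},\qquad \frac N{N+m}$$

for $\beta=0$, finite $\beta<0$ and $\beta=-\infty$, respectively. Each tends to one as $N\to\infty$, contradicting $A>1$. □

**Lemma 5.** *The rule is not $\beta$-conservative for any $\beta\in(0,\infty]$.*

**Proof of Lemma 5.** Suppose it is, and fix $\delta>0$ with $1+2m\delta<A$. Take authors $1,\dots,m$, where author $l$ has type $(q_l,\eta^l)$ for a small $\eta>0$.

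*Part 1: The first mover gains little.* Consider a tour on these authors in which every mover enters once and exits once. Let the mover of smallest index enter with share $x$ and exit with share $y$. Definition 2 gives $x^\beta\le y^\beta+m\eta^\beta$ for finite $\beta$, and $x\le\max\{y,\eta\}$ for $\beta=\infty$. Since $y\in[0,1]$, we can fix $\eta$ so small that every such tour satisfies

$$x\le y+\delta.\tag{4}$$

*Part 2: A growing set of authors.* We build a set $B$, starting from $\emptyset$, and record a number $x_i$ for each $i\in B$. With $\max\emptyset=0$, define

$$L(B)=\Big\{l>\max B\;:\;W_l>\sum_{i\in B}q_i(x_i+\delta)\Big\}.$$

While $L(B)$ is nonempty, let $j=\min L(B)$, pass to $B'=B+j$, and record $x_j=r_j(B')$. Note that $L(B')\subseteq L(B)\setminus\{j\}$. We prove by induction that

$$r_i(B\cup S)\le x_i+\delta\qquad\text{for all }i\in B\text{ and }S\subseteq L(B).\tag{5}$$

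This is vacuous for $B=\emptyset$. Whenever (5) holds and $S\subseteq L(B)$ is nonempty, the members of $B$ contribute less than $W_{\max S}$ to $V(B\cup S)$. Some member of $S$ must then have a positive share. Removing such members one at a time and reversing the order shows that *every $S\subseteq L(B)$ can join $B$ through entries of positive payoff.* In particular, $x_j>0$.

Now let $S\subseteq L(B')$. For $i\in B$, the required bound follows from (5) applied to $S+j$. For $j$, we may assume that $r_j(B'\cup S)>0$. Starting from $B$, let $S$ enter, $j$ enter, $S$ exit and $j$ exit. This is a tour, and (4) gives $r_j(B'\cup S)\le x_j+\delta$. Hence (5) holds for $B'$.

We can now use a second tour. Starting from $B$, let $j$ enter, $S$ enter, $j$ exit and $S$ exit. The entries of $S$ can be made positive because (5) holds for $B'$. By (4),

$$r_j(B'\cup S)\ge x_j-\delta\qquad\text{for all }S\subseteq L(B').\tag{6}$$

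*Part 3: Counting the shares.* Let $B^*$ be the final set. All authors added after $j$ belong to the corresponding $L(B')$, so (6) gives $r_j(B^*)\ge x_j-\delta$. Put $y_j=x_j+\delta$ for $j\in B^*$, and $y_j=0$ otherwise. Since shares sum to at most one,

$$\sum_jy_j\le1+2m\delta<A .$$

On the other hand, $Y_l=\sum_{j\le l}q_jy_j$ is at least $W_l$ for every $l$. To see this, take $B=B^*\cap\{1,\dots,l\}$. If $l\in B^*$, then $W_l\le V(B)\le Y_l$ by (5). If $l\notin B^*$, then $l\notin L(B)$, since otherwise the next author added to $B$ would have index at most $l$. Again $W_l\le Y_l$. Summation by parts now gives

$$\sum_ly_l=\frac{Y_m}{q_m}+\sum_{l<m}Y_l\Big(\frac1{q_l}-\frac1{q_{l+1}}\Big)\ \ge\ \sum_l\frac{W_l-W_{l-1}}{q_l}=A,$$

a contradiction. □

Lemmas 4 and 5 prove Theorem 3.

### D.2 Proof of Corollary 1

If a convergent rule guarantees $W$, then applying Theorem 3 to every partition gives $g_W(1)\le1$. Theorem 2 gives the converse, with a blind rule.

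An additive loss of at most $\ell\in(0,1]$ is the guarantee $W(q)=\max\{0,q-\ell\}$. Here $g_W(q)=\max\{0,\ln(q/\ell)\}$, so the condition is $\ell\ge1/e$.

For the second item, take $W(q)=\alpha q$ for $q\ge1/\rho$, and $W(q)=0$ otherwise. Then $g_W(1)=\alpha(1+\ln\rho)$, and this supremum is approached by partitions whose positive points lie in $[1/\rho,1]$.

For the last item, restrict the qualities to $\{\delta,1\}$, where $0<\delta<1/2$. A rule that always recommends someone has $V(S)\ge\delta$ in every nonempty state. If it also had $V(S)\ge2\delta$ whenever $b(S)=1$, Theorem 3 would give $1+\delta\le1$. Some state therefore has loss above $1-2\delta$, and $\delta$ is arbitrary. □
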